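# Implied Skewness and Kurtosis near Expiry when Option Prices Move Continuously

Claude

*Autonomous unpublished manuscript*

**Abstract**

As an option contract runs to expiry, its state-price density (SPD) collapses to a point. This paper asks which shapes the density can hold during the collapse. We assume martingale pricing, prices that are continuous up to and including expiry, a finite fourth moment, and positive implied variance before expiry. The implied kurtosis then has limit superior at least 7/3 almost surely, although at a single date it can be as low as 1. A tilted semicircle density attains this constant. More generally, skewness and kurtosis can be confined to a bounded band with a concave ceiling if and only if the band contains one of an explicit family of pairs of Pearson laws. With only three moments, a floor on the skewness that holds almost surely until expiry gives a sharp generalized Pareto lower bound on the prices of cubic options. In particular, the implied skewness of a nonnegative price cannot stay at or below −2 with probability one, but it can stay below any higher level.

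*Keywords:* State-Price Density, Continuous Martingales, Pearson System, Implied Moments

*JEL Codes:* C58, G13

## 1 Introduction

High frequency quotes make it possible to watch a state-price density move. Dalderop (2016) follows one S&P 500 contract through its final month, under the assumption that the pricing function is smooth in time, and plots implied volatility, skewness and kurtosis against time. The estimated densities are negatively skewed, have a fat left tail, and shrink to a spike. He also suggests that over short windows the passage of time can be removed by rescaling them.

This raises the question of what such plots can look like. At one date, absence of arbitrage requires only Pearson's (1916) inequality $\kappa\ge 1+s^2$ between the kurtosis $\kappa$ and the skewness $s$. Over time, the first four moments must be martingales and the variance must reach zero. We show that if prices are continuous, these two requirements exclude a large part of Pearson's region as a place to stay.

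Theorem 1 determines which bands with a concave ceiling can hold $(s_t,\kappa_t)$ until expiry. It yields three sharp almost sure statements for continuous markets with four moments. The kurtosis has limit superior at least $7/3$. If the skewness converges, that bound rises to the kurtosis of the inverse gamma law with the limiting skewness. If the absolute skewness has limit inferior at least $\sqrt{50}$, the kurtosis is unbounded. Theorem 2 shows that skewness which persists with probability one forces a heavy tail in today's SPD, with a change of regime at skewness $\pm2$.

The known improvements of Pearson's inequality concern a single distribution and need a shape assumption, such as infinite divisibility (Rohatgi and Székely, 1989) or unimodality (Klaassen et al., 2000). Sharp tail bounds from moments are also static (Karlin and Studden, 1966; Li et al., 2026), or constrain the increments of a discrete martingale (Bentkus and Juškevičius, 2008). Conditional cumulants of martingales obey exact recursions (Fukasawa and Matsushita, 2021; Friz et al., 2022), but these are identities rather than bounds.

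The closest work in purpose uses short maturities to restrict the underlying process. Carr and Wu (2003) distinguish jumps from diffusion by the decay of option prices. Fukasawa (2021, and its revision) relates a power-law skew near a fixed expiry to the Hölder regularity of spot volatility. In that regime the standardized smile flattens. Our results cover the regime where it does not, and assume nothing about spot volatility. To our knowledge, no model-free restriction on the shapes that can persist there was known.

The proofs borrow several ideas. Confining a continuous martingale to a set is a question about the curvature of its boundary, as in Larsson and Ruf (2022). Locally convex functions that are affine along segments come from the Bellman function method (Stolyarov and Zatitskiy, 2016). The constant-shape market is the perpetuity of Dufresne (1990) and Paulsen (1993), and the extremal market in Theorem 2 is the embedding of Azéma and Yor (1979). The new step is to identify the segments that act as barriers for four moments: they join contiguous Pearson laws.

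Section 2 gives the model and the two theorems. Section 3 derives their consequences for the SPD, and Section 4 concludes. Proofs are in the Appendix.

## 2 Shape restrictions in continuous markets

### 2.1 Model

Let $(\mathcal F_t)_{0\le t\le T}$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Expectations are taken under a pricing measure $\mathbb Q$, and prices are undiscounted. Let $X$ be a real $\mathcal F_T$-measurable variable, typically the futures price $F_T$ or its logarithm. The SPD at time $t$ is the conditional law of $X$, which need not have a density.

Write $M_{j,t}=E(X^j\mid\mathcal F_t)$. Let $V_t$, $s_t$ and $\kappa_t$ be the conditional variance, skewness and kurtosis, with $\kappa=3$ for a normal law. The last two are unchanged when $F_T$ is replaced by the return $F_T/F_t$.

For $k\in\{3,4\}$ we call $X$ a *continuous market of order $k$* if:

**(C1)** $E|X|^k<\infty$.

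**(C2)** $M_{1,t},\dots,M_{k,t}$ have continuous paths on $[0,T]$.

**(C3)** Almost surely, $V_t>0$ for all $t<T$.

For $X=F_T$ or $\log F_T$, condition (C2) follows from (C1) and continuity of the futures and call prices on $[0,T]$. Indeed, portfolios of calls are dense in $L^1$ of the law of $F_T$, and Doob's maximal inequality preserves continuity in the limit.

The conditions do not restrict a single cross-section. Any nondegenerate law with $k$ moments is the time-zero SPD of a monotone function of the endpoint of a Brownian motion.

### 2.2 Pearson pairs

Let $\mathcal P=\{(s,\kappa):\kappa\ge1+s^2\}$. We parametrize it homeomorphically by $(p,q)\in\mathbb R\times[-1,\tfrac12)$ through

$$s=\frac{2p}{1-q},\qquad \kappa=\frac{3(1+ps)}{1-2q}.\tag{1}$$

For fixed $s$, the kurtosis increases with $q$ from $1+s^2$ to infinity. If $B[\cdot]$ denotes expectation under a standardized law with skewness $s$ and kurtosis $\kappa$, then (1) is equivalent to

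$$(1+q)B[xf]=B[(1+px+qx^2)f']\qquad\text{for polynomials $f$ of degree at most 3.}\tag{2}$$

This is the integration by parts formula of the Pearson system (Diaconis and Zabell, 1991).

The region $\mathcal R=\{p^2\le4q\}$ consists of the normal law and Pearson's types IV (including Student's $t$) and V (inverse gamma). Solving (1) on $p^2=4q$ gives

$$\mathcal R=\{s^2<32,\ \kappa\ge\bar\kappa(s)\},\qquad \bar\kappa(s)=\frac{3\{13s^2+16+2(s^2+4)^{3/2}\}}{32-s^2}.\tag{3}$$

Set $\bar\kappa(s)=\infty$ for $s^2\ge32$. Outside $\mathcal R$ we factor $1+px+qx^2=(1+\lambda x)(1+\mu x)$ with $\lambda>\mu$, and put $c=1+2q-\lambda^2$.

**Definition.** A *Pearson pair* is one of the following.

(i) $(z,z)$ with $z\in\mathcal R$.

(ii) $(z,z^+)$, where $z\in\mathcal P\setminus\mathcal R$ has $c>0$, and $z^+$ has parameters $(\theta\lambda,\mu/\theta)$ with $\theta=\sqrt{(1+\mu^2)/c}$. Such a pair is called *proper*.

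Both members of a pair have the same $q$. In a proper pair $z^+$ has strictly larger skewness than $z$, by Lemma 2 below.

**Example.** The points with $-1<q<0$ are those of the beta laws. For $\mathrm{Beta}(\alpha,\beta)$ with $n=\alpha+\beta$,

$$\lambda=\sqrt{\frac{\beta}{\alpha(n+1)}},\qquad \mu=-\sqrt{\frac{\alpha}{\beta(n+1)}},\qquad c=\frac{n(\alpha-1)}{\alpha(n+1)}.$$

So $c>0$ means $\alpha>1$, and substitution shows that $z^+$ is the point of $\mathrm{Beta}(\alpha-1,\beta+1)$. The pairs with $q<0$ are therefore exactly $\mathrm{Beta}(a+1,b)$ and $\mathrm{Beta}(a,b+1)$ for $a,b>0$. □

### 2.3 Skewness and kurtosis near expiry

A *band* is a set $\{(s,\kappa)\in\mathcal P: s\in J,\ \kappa\le h(s)\}$. Here $J$ is a compact interval, possibly a single point, and the *ceiling* $h$ is continuous with $h(s)\ge1+s^2$. Let $\Lambda$ be the random set of limit points of $(s_t,\kappa_t)$ as $t\uparrow T$.

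**Theorem 1.**

(i) In a continuous market of order 4, almost surely on $\{\limsup_{t\uparrow T}\kappa_t<\infty\}$, every band that contains $\Lambda$ contains both members of a Pearson pair.

(ii) If a band with concave ceiling contains both members of a Pearson pair, there is a continuous market of order 4 in which $(s_t,\kappa_t)$ lies in that band for all $t<T$.

*Proof.* See the Appendix. □

Part (i) is an almost sure statement, so it also holds under any physical measure equivalent to $\mathbb Q$.

In the market built for a proper pair, the moment vector moves like a Brownian motion along a segment joining the two laws. At each end the segment is tangent to a curve of rescaled copies of the end law. The process can therefore be reflected there without any drift, by changing location and scale, and repeated reflections shrink the scale to zero.

### 2.4 Persistent skewness

For $\xi<1/3$, let $G_\xi\ge0$ have the generalized Pareto tail $(1+\xi x)_+^{-1/\xi}$, read as $e^{-x}$ when $\xi=0$. Its skewness

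$$s_\xi=\frac{2(1+\xi)\sqrt{1-2\xi}}{1-3\xi}$$

increases from $-\infty$ to $\infty$ with $\xi$, and equals 2 at $\xi=0$. Let $\mathcal Y_\xi$ be the family of laws of $a+bIG_\xi$, where $a\in\mathbb R$, $b>0$, and $I$ is an independent Bernoulli variable with mean $w\in(0,1]$. Each mean, positive variance and skewness $s\ge s_\xi$ belongs to exactly one member, as shown in the Appendix.

**Theorem 2.** Let $X$ be a continuous market of order 3 such that, almost surely, $s_t\ge s_\xi$ for all $t<T$. Let $Y$ have the law in $\mathcal Y_\xi$ with the same first three moments as $X$. Then

$$E(X-K)_+^3\ \ge\ E(Y-K)_+^3\qquad\text{for every }K\in\mathbb R.\tag{4}$$

Every law in $\mathcal Y_\xi$ is the law of such a market, so (4) is attained for all $K$ at once.

*Proof.* See the Appendix. □

Given only today's three moments, the best lower bound in (4) comes from a two-point law (Karlin and Studden, 1966). Persistence of the skewness replaces the upper point by a generalized Pareto tail.

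## 3 Consequences for the state-price density

### 3.1 Implied kurtosis

**Corollary 1.** In a continuous market of order 4, the following hold almost surely as $t\uparrow T$.

(a) $\limsup\kappa_t\ge7/3$.

(b) If $s_t$ converges to a real number $s$, then $\limsup\kappa_t\ge\bar\kappa(s)$.

(c) If $\liminf|s_t|\ge\sqrt{50}$, then $\limsup\kappa_t=\infty$.

Each statement is sharp. There is a continuous market of order 4 with $\kappa_t\le7/3$ throughout. For each $z\in\mathcal R$ there is one with $(s_t,\kappa_t)\equiv z$. For each $u<\sqrt{50}$ there is one with $s_t\le-u$ throughout and bounded $\kappa_t$.

**Example.** The pair $\mathrm{Beta}(\frac52,\frac32)$, $\mathrm{Beta}(\frac32,\frac52)$ attains (a). In the resulting market $X$ is bounded, so after a shift it can serve as a positive price. The SPD is at all times an affine image of

$$\frac2\pi(1+\vartheta_tx)\sqrt{1-x^2},\qquad -1\le x\le1,$$

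where $\vartheta_t$ is a time-changed Brownian motion reflected at $\pm1$. The kurtosis moves between 2 and $7/3$. □

Part (b) shows when rescaling can remove the effect of time all the way to expiry. A constant shape is possible only if its skewness and kurtosis lie in $\mathcal R$. At skewness $-2$, for instance, this requires a kurtosis of at least $(51+24\sqrt2)/7\approx12.1$, whereas the static bound is 5.

### 3.2 Negative skewness and the left tail

**Corollary 2.**

(a) If $X=F_T\ge0$ is a continuous market of order 3, then with positive probability $s_t>-2$ for some $t<T$. For every $u<2$ there is such a market, with $F_T$ bounded, in which $s_t\le-u$ throughout.

(b) Let $X=\log F_T$ be a continuous market of order 3, and let $0<\xi<1/3$. If almost surely $s_t\le-s_\xi$ for all $t<T$, then $E(-\log F_T)_+^{1/\xi}=\infty$. The exponent $1/\xi$ cannot be lowered.

Thus in a continuous market, log returns whose skewness is certain to stay below a level smaller than $-2$ must have a power-type left tail. The price $F_T$ then has no negative moments.

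### 3.3 The role of continuity

Both theorems fail with jumps. Reveal the binary digits of a uniform variable at times increasing to $T$. The SPD is then always uniform, and its kurtosis is always $9/5$. Likewise, a bounded variable revealed in one jump at $T$ keeps any prescribed skewness. Under martingale pricing with (C1) and (C3), a violation of our bounds therefore means that some price jumps.

## 4 Conclusion

Continuity in time looks like a mild assumption on an SPD, but together with martingale pricing and a fixed expiry it restricts the shapes the density can hold. The boundary is described by contiguous Pearson laws for four moments, and by generalized Pareto laws for three.

The results concern the whole path up to expiry, and they give no rate at which a forbidden shape must be left. Turning them into a test for estimated densities would need such a rate, which we do not provide.

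## Appendix

We identify a linear functional $N$ on polynomials of degree at most 4, with $N[1]=1$, with its moment vector $\mathbf m=(N[x],\dots,N[x^4])$. Positivity is not required. Where $v=m_2-m_1^2>0$, the usual formulas define $s(\mathbf m)$ and $\kappa(\mathbf m)$. Substitutions $x\mapsto a+bx$ with $b>0$ act on $\mathbf m$ by invertible affine maps and preserve $s$ and $\kappa$. Functions of $(s,\kappa)$ are regarded as functions of $\mathbf m$, and $\nabla$ is the derivative in $\mathbf m$.

For a $C^2$ function $\gamma$, put $D_\gamma=\gamma(s)-\kappa$. Let $H_\gamma(s)$ be the Hessian at $(0,1,s)$ of

$$\Psi_\gamma(m_1,m_2,m_3)=v^2\gamma(s)+4m_1m_3-6m_1^2m_2+3m_1^4 .$$

Since $v^2D_\gamma=\Psi_\gamma-m_4$, the matrix $H_\gamma(s)$ represents the restriction of $\nabla^2D_\gamma$ to $\ker\nabla D_\gamma$ at $(0,1,s,\gamma(s))$.

**Lemma 1.** In a continuous market of order 4, the following holds almost surely. Let $\gamma$ be any $C^2$ function on an open interval such that $\kappa\ge\gamma(s)$ at all points of $\Lambda$ over that interval, with equality at some $z_0=(s^0,\kappa^0)\in\Lambda$. Then $H_\gamma(s^0)$ is not positive definite.

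*Proof.* Suppose it is. Subtracting a small multiple of $(s-s^0)^2$ from $\gamma$, we may assume that $z_0$ is the only contact point. For large $L$, the matrix $\nabla^2D_\gamma+L\nabla D_\gamma\nabla D_\gamma^\top$ is positive definite at $(0,1,s^0,\kappa^0)$. Hence so is the Hessian of $e^{LD_\gamma}$.

Approximating this function in $C^2$ near $z_0$, we obtain a polynomial $\phi(s,\kappa)$, a closed rectangle $R$ and numbers $\eta>0$ and $d$, all with rational data, such that:

1. $\nabla^2\phi\ge\eta\,\mathrm{Id}$ at $(0,1,s,\kappa)$ for all $(s,\kappa)\in R$.
2. $\phi<d$ on $\Lambda\cap\partial R$, and $\phi>d$ at some point of $\Lambda\cap R$.

There are countably many such choices. It suffices to fix one with property 1 and show that property 2 has probability zero.

Let $Z_t=(s_t,\kappa_t)$. The bounded function $\Phi=(\phi-d)_+^3\,1_R$ is $C^2$ off the compact set $\Gamma=\partial R\cap\{\phi\ge d\}$. Fix a rational $t_0<T$. Let $\tau$ be the first time from $t_0$ on at which $Z_t\in\Gamma$, or $T$ if there is none. On the event in property 2, $\tau=T$ for some such $t_0$.

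Apply the affine map that standardizes the moment vector at time $t$. The first two coordinates of its increment become $dM_1/\sqrt V$ and $(dM_2-2M_1dM_1)/V$. The second is the martingale part of $dV/V$. By Itô's formula and property 1, the drift of $\Phi(Z_t)$ on $[t_0,\tau)$ is at least

$$\tfrac32\eta\,(\phi(Z_t)-d)_+^2\,1_R(Z_t)\,dA_t,\qquad dA_t=\frac{d[M_1]_t}{V_t}+\frac{d[V]_t}{V_t^2}.$$

So $\Phi(Z_t)$ is a bounded local submartingale. It converges as $t\uparrow\tau$, and its total drift is finite.

On $\{\tau=T\}$, property 2 makes the limit positive, so $\int^TdA_t<\infty$. But

$$d\log V=\frac{dM_2-2M_1dM_1}{V}-\frac{d[M_1]}{V}-\frac{d[V]}{2V^2}.$$

Hence $\log V_t$ has a finite limit, which contradicts $V_t\to V_T=0$. □

Now fix $z=(s,\kappa)\in\mathcal P\setminus\mathcal R$, and let $B$ have moment vector $(0,1,s,\kappa)$. Put $\ell=1+\lambda x$ and $\rho=1+\mu x$. Define

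$$B_r[f]=B[f]-rB[\rho f'],\qquad r^*=\frac{\lambda-\mu}{1+q}\in(0,\infty].$$

The functional $B_r$ has mean $-r$ and variance $v(r)=1-2\mu r-r^2$. The *arc* of $z$ is the curve $(s(B_r),\kappa(B_r))$ for $0\le r\le r^*$ with $v(r)>0$.

**Lemma 2.**

(a) The arc is the graph of a continuous function $\gamma_z$ on an interval $I_z$, smooth in the interior. It starts at $z$. If $c>0$ it ends at $z^+$, and otherwise $I_z=[s,\infty)$.

(b) If $q>-1$, then in the interior of $I_z$ the matrix $H_{\gamma_z}$ is positive semidefinite, with a one-dimensional kernel on which $\nabla s\ne0$. In particular $\gamma_z$ is convex.

(c) If $q=-1$, the arc lies strictly below $\mathcal P$, except at $z$.

*Proof.* (a) The third central moment of $B_r$ is $s-3\mu sr-6\mu r^2-2r^3$. From (1),

$$s(1-\mu^2)-4\mu=\frac{2(\lambda-\mu)(1+\mu^2)}{1-q},\qquad 1+\mu s-\mu^2=\frac{(1+q)(1+\mu^2)}{1-q}.\tag{5}$$

Differentiating and using (5) gives

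$$\frac{d}{dr}s(B_r)=\frac{6(1+\mu^2)}{1-q}\cdot\frac{r\{\lambda-\mu-(1+q)r\}}{v(r)^{5/2}},\tag{6}$$

which is positive inside the arc. For $q>-1$,

$$v(r^*)=(1-\lambda r^*)(1-\mu r^*),\qquad \omega:=1-\lambda r^*=\frac{c}{1+q},\qquad 1-\mu r^*=\frac{1+\mu^2}{1+q}.$$

If $c\le0$, which includes the case $q=-1$, then $v$ has a simple zero in $(0,r^*]$. The derivative (6) is not integrable there, so the skewness tends to infinity.

If $c>0$, let $A=B_{r^*}$ and let $f$ have degree at most 3. By (2), $r^*B[\ell\rho f']=B[(\ell-\rho)f]$. Therefore

$$A[\ell f]=\omega B[\rho f].\tag{7}$$

The definition of $A$ also gives $r^*B[\rho^2f']=(1-\mu r^*)B[\rho f]-A[\rho f]$. Multiplying by $\omega$ and using (7) twice,

$$r^*A[\ell\rho f']=A[\{(1-\mu r^*)\ell-\omega\rho\}f]=(\lambda-\mu)A[(x+r^*)f].$$

In the standardized variable $(x+r^*)/\sqrt{v(r^*)}$, this is (2) with parameters $(\theta\lambda,\mu/\theta)$. So the arc ends at $z^+$.

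(b) The Gram determinant of $1,x$ under $f\mapsto B[\rho f]$ is $1+\mu s-\mu^2$, which is positive by (5). So there is a quadratic $Q$ with leading coefficient 12 such that $B[\rho gQ]=0$ for all affine $g$.

Let $P$ be the monic quartic with $P''=Q$ and $B[P]=B[P']=0$. Equation (2) with $f=P'$ gives $B[xP']=0$. It follows that

$$B_r[P]=0,\qquad B_r[gP']=0\qquad\text{for all $r$ and all affine $g$.}\tag{8}$$

We claim that the form $g\mapsto B_r[g^2Q]$ on affine functions is positive definite for $0<r<r^*$. Equation (2) with $f=\rho Q$ and with $f=\ell Q$ gives

$$B[\ell\rho^2Q']=0,\qquad B[\ell^2Q]=r^*B[\ell^2\rho Q'].$$

Hence the form is diagonal in the basis $\ell,\rho$, with entries

$$B_r[\ell^2Q]=(r^*-r)B[\ell^2\rho Q'],\qquad B_r[\rho^2Q]=-rB[\rho^3Q'].$$

To find their signs, let $\tilde B[f]=B[\ell\rho f]$. By (2), its values at $1,x,x^2$ are $(1+q)(1,s/2,\kappa/3)$. So $\tilde B$ is positive definite on affine functions. Also $\tilde B[\rho]=(1+q)(1+\mu^2)/(1-q)>0$.

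Since $\tilde B[\rho Q']=0$, $Q''=24$ and $\ell-\rho=(\lambda-\mu)x$,

$$B[\ell^2\rho Q']=(\lambda-\mu)\tilde B[xQ']=24(\lambda-\mu)\frac{\tilde B[1]\tilde B[x^2]-\tilde B[x]^2}{\tilde B[\rho]}>0.$$

Using (2) once more, with $f=\rho^2Q'$,

$$-B[\rho^3Q']=(\lambda-\mu)B[x\rho^2Q']=r^*\tilde B[(\rho^2Q')']=24r^*\tilde B[\rho^2]>0.$$

This proves the claim.

Write $D=D_{\gamma_z}$. For affine $g$, the curve $\varepsilon\mapsto\big(f\mapsto B_r[f(x+\varepsilon g(x))]\big)$ has constant skewness and kurtosis. At $\varepsilon=0$ its velocity is $u_g[f]=B_r[gf']$ and its acceleration is $f\mapsto B_r[g^2f'']$. Let $u_*=dB_r/dr$.

The vectors $u_\ell,u_\rho,u_*$ are linearly independent. Indeed, the first two change the mean and variance independently while preserving $s$, and $u_*$ changes $s$ by (6). All three are annihilated by $\nabla D$, and by (8) all three vanish on $P$. Comparing the coefficients of $m_4$ gives

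$$\nabla D(u)=-u[P]/v(r)^2\qquad\text{at }B_r.\tag{9}$$

Differentiating $D=0$ twice in $\varepsilon$ gives $\nabla^2D(u_g,u_g)=B_r[g^2Q]/v(r)^2$, which is positive for $g\neq0$. Differentiating (9) in $r$ gives $\nabla^2D(u_*,u)=0$ for all $u\in\ker\nabla D$. So the restricted Hessian is positive semidefinite with kernel spanned by $u_*$. Affine invariance carries this to the standardized point. Finally, $\gamma_z''$ is the last diagonal entry of $H_{\gamma_z}$.

(c) If $q=-1$, then (2) shows that $B[\ell\rho f]=0$ for every quadratic $f$. Hence $B_r[(\ell\rho)^2]=0$, while $B_r[\ell\rho]=-r\lambda(1+\mu^2)\ne0$ for $r>0$. A functional with $v>0$ and $(s,\kappa)\in\mathcal P$ is nonnegative on squares of quadratics. For such a functional these two values would violate the Cauchy–Schwarz inequality. □

**Proof of Theorem 1(i).** Fix a path for which Lemma 1 holds and $\Lambda$ is nonempty and compact. Suppose a band over $J=[s_-,s_+]$ with ceiling $h$ contains $\Lambda$ but no pair. We slide an arc upward until it touches $\Lambda$.

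*Enlarging the band.* The set of pairs has the following closure property: if pairs converge to $(z,z')$, then either $z\in\mathcal R$ or $(z,z')$ is a proper pair. This holds because $\mathcal R$ is closed, $z^+$ is continuous on $\{c>0\}$, and the skewness of $z^+$ tends to infinity at points with $c=0$. (At such points $\lambda=1/r^*>0$ and $\theta\to\infty$.)

Extend $h$ by keeping $h(s)-s^2$ constant on each side of $J$. By compactness, for small $\varepsilon>0$ the band over $[s_--\varepsilon,s_++\varepsilon]$ with ceiling $h+\varepsilon$ contains no pair. In particular it does not meet $\mathcal R$.

*Sliding.* Let $z(u)$, $0\le u\le1$, run up the left edge of the enlarged band from its lowest point, and then along its ceiling to the right end. For $s\in J$ define

$$g_u(s)=\begin{cases}\min\{\gamma_{z(u)}(s),\,h(s)+\varepsilon\}&\text{if }s\in I_{z(u)},\\ h(s)+\varepsilon&\text{otherwise.}\end{cases}$$

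The two cases agree at any endpoint of the arc that lies over $J$. The left endpoint is then on the ceiling. The right endpoint is then above the ceiling, since otherwise the enlarged band would contain a pair.

The function $g_u(s)$ is jointly continuous. To see this, let $z_n\to z$, and take points on the arcs of $z_n$ with parameters $r_n$ and convergent abscissae. The $r_n$ are bounded. They cannot accumulate at a zero of $v$, because by monotonicity and Lemma 2(a) the abscissae would then diverge. So the points converge to a point of the arc of $z$. Also, by strict monotonicity, a compact subinterval of the interior of $I_z$ lies in $I_{z_n}$ for large $n$.

Hence $\Delta(u)=\min_\Lambda\{\kappa-g_u(s)\}$ is continuous. Lemma 2(a) and (c) give $\Delta(0)>0$. At $u=1$ the arc lies to the right of $J$, so $\Delta(1)<0$. Choose $u\in(0,1)$ with $\Delta(u)=0$, and put $z=z(u)$. This point has $q>-1$.

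On $\Lambda$ we have $g_u(s)\le\kappa<h(s)+\varepsilon$. So all of $\Lambda$ lies over the interior of $I_z$, lies weakly above $\gamma_z$, and touches it.

*Perturbing the arc.* By Lemma 2(b) there is $\eta>0$ with $H_{\gamma_z}+\nabla s\nabla s^\top\ge\eta\,\mathrm{Id}$ on the projection of $\Lambda$. For any $C^2$ function $\phi$, on the same set,

$$H_{\gamma_z+\phi}=H_{\gamma_z}+\phi''\,\nabla s\nabla s^\top+\mathcal E,\qquad \|\mathcal E\|\le C(|\phi|+|\phi'|).$$

Choose $L>0$ with $\eta L^2>C(1+L)$. Then choose $\delta>0$ with $\delta L^2e^{Ls}\le1$ on $J$. Put

$$\phi(s)=\delta e^{Ls}-\max_{(s',\kappa')\in\Lambda}\{\gamma_z(s')+\delta e^{Ls'}-\kappa'\}.$$

The maximum is positive, and $\gamma_z+\phi$ touches $\Lambda$ from below. At a contact point, $0\le\kappa-\gamma_z(s)=\phi(s)\le\delta e^{Ls}$. Since $0<\phi''\le1$, at that point

$$H_{\gamma_z+\phi}\ge\{\eta L^2-C(1+L)\}\,\delta e^{Ls}\,\mathrm{Id}>0.$$

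This contradicts Lemma 1. □

**Proof of Theorem 1(ii).** We work on $[0,\infty)$ in a Brownian filtration and apply the time change $t\mapsto t/(T-t)$ at the end. We construct a location $Y_t$ and a scale $\sigma_t>0$, starting from $(0,1)$. For a polynomial $f$ of degree at most 4, write $f_t(x)=f(Y_t+\sigma_tx)$.

*Case 1: $z\in\mathcal R$.* Since $p^2\le4q$, there is a Brownian motion $(W,U)$ with $d[W]=dt$, $d[U]=q\,dt$ and $d[W,U]=\frac p2dt$. Set

$$dY=\sigma\,dW,\qquad d\sigma=\sigma\big(dU-\tfrac{1+q}2dt\big),\qquad N_t[f]=B[f_t].$$

The drift of $N_t[f]$ is $\frac12B[(1+px+qx^2)f_t''-(1+q)xf_t']$, which vanishes by (2). Moreover $E\sigma_t^4=e^{-2(1-2q)t}$.

*Case 2: a proper pair.* Let $r_t$ be Brownian motion reflected in $[0,r^*]$, so that $dr=dW+dL^0-dL^1$. Set

$$dY=\sigma\Big(dL^0-\frac{dL^1}{\omega}\Big),\qquad d\sigma=\sigma\Big(\mu\,dL^0-\frac{\lambda\,dL^1}{\omega}\Big),\qquad N_t[f]=B_{r_t}[f_t].$$

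Then $df_t=f_t'\,(\rho\,dL^0-\ell\,dL^1/\omega)$. Since $L^0$ grows only at $r=0$ and $L^1$ only at $r=r^*$,

$$dN_t[f]=-B[\rho f_t']\,dr+B[\rho f_t']\,dL^0-\omega^{-1}A[\ell f_t']\,dL^1=-B[\rho f_t']\,dW,$$

where the last step uses (7).

To bound the scale, take $\varphi(r)=1-4\mu r-\varepsilon r^2$. Then $\varphi'(0)+4\mu\varphi(0)=0$. For $\varepsilon=0$,

$$\omega\varphi'(r^*)+4\lambda\varphi(r^*)=4r^*(1-2q)>0.\tag{10}$$

For $\varepsilon=0$ we also have $\varphi>0$ on $[0,r^*]$. This is clear if $\mu\le0$, and follows from (10) if $\lambda>\mu>0$. Both inequalities persist for small $\varepsilon>0$.

Since $\varphi''=-2\varepsilon$, Itô's formula shows that $e^{\delta t}\sigma_t^4\varphi(r_t)$ is a positive local supermartingale for small $\delta>0$. Hence $E\sigma_t^4\le Ce^{-\delta t}$.

*Conclusion in both cases.* The mean $N_t[x]$ has differential $\pm\sigma\,dW$. By the Burkholder–Davis–Gundy and Minkowski inequalities, its supremum is in $L^4$, and it converges in $L^4$ to some $X$.

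For $j\le4$, $N_t[x^j]$ is a homogeneous polynomial of degree $j$ in $N_t[x]$ and $\sigma_t$. Its coefficients are bounded, and its only term free of $\sigma_t$ is $N_t[x]^j$. On bounded time intervals $\sup\sigma$ has all moments, because it is controlled by a geometric Brownian motion in Case 1, and the local times have all exponential moments in Case 2.

So $N_t[x^j]$ is a true martingale converging in $L^1$ to $X^j$, and therefore equals $E(X^j\mid\mathcal F_t)$. Conditions (C1)–(C3) follow. The point $(s_t,\kappa_t)$ equals $z$ in Case 1 and stays on the arc of $z$ in Case 2. The arc is convex, so it lies below its chord and hence below a concave ceiling. □

**Remark.** Suppose the quadratic in (2) has real roots and $\lambda>0$. Then $Y-\sigma/\lambda$ is nondecreasing, so $X$ is bounded below and $-X$ can serve as a log price.

For a beta pair, $Y-\sigma/\mu$ is in addition nonincreasing, so $X$ is bounded. Taking $B$ to be the standardized beta law, (2) and the computation above hold for polynomials of every degree. The conditional law of $X$ is then an affine image of a mixture of the two beta laws. This gives the example in Section 3.1.

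**Proof of Corollary 1.** On $\{\limsup\kappa_t<\infty\}$, apply Theorem 1(i) to the band over $[\liminf s_t,\limsup s_t]$ with constant ceiling $\limsup\kappa_t$.

(a) Points with $q\ge0$ have $\kappa\ge3$ by (1). A pair with $q<0$ consists of two beta laws with the same $n=\alpha+\beta>1$, whose values of $d=\beta-\alpha$ differ by 2. One of them has $|d|\ge1$. Its kurtosis is

$$3+\frac6{n+3}\left\{\frac{4(n+1)d^2}{(n+2)(n^2-d^2)}-1\right\}\ \ge\ \frac73+\frac{2(n-4)^2}{3(n+2)(n-1)}.$$

For $n=4$ and $d=\pm1$, both members have kurtosis $7/3$.

(b) A band over a single point contains no proper pair, so it meets $\mathcal R$. Now use (3).

(c) By continuity $s_t$ eventually has one sign. Replacing $X$ by $-X$ if needed, take it positive. Points of $\mathcal R$ have $s^2<32$. For a proper pair with $s>0$ at $z$, we have $\lambda>0$ and $|q|<\lambda^2<1+2q$. Since $\lambda+q/\lambda$ increases in $\lambda$ on this range,

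$$s=\frac{2(\lambda+q/\lambda)}{1-q}<\frac{2(1+3q)}{(1-q)\sqrt{1+2q}}<\sqrt{50}.$$

The last step uses that the middle expression increases on $-\frac13<q<\frac12$. The value $\sqrt{50}$ is approached as $q\uparrow\frac12$ and $\lambda^2\uparrow1+2q$.

The sharpness claims follow from the constructions for Theorem 1(ii), with a change of sign in (c). □

**Proof of Theorem 2.** Write $G=G_\xi$. Integration by parts gives

$$E[(1+\xi G)f'(G)]=Ef(G)-f(0)\tag{11}$$

for the functions of at most cubic growth used below.

*The family $\mathcal Y_\xi$.* Put $y=w(1-2\xi)/(1-\xi)<2$ and $\nu=(1-2\xi)/(1-3\xi)$. For $a=0$ and $b=1-2\xi$, the first three moments are $y$, $2y$ and $6\nu y$. The skewness is

$$\frac{6\nu-6y+2y^2}{y^{1/2}(2-y)^{3/2}},\qquad\text{with $y$-derivative}\qquad-\frac{6\nu(1-w)}{y^{3/2}(2-y)^{5/2}}.$$

It therefore decreases from $\infty$ to $s_\xi$ as $w$ runs through $(0,1]$. So the three moments determine $(a,b,w)$, and the correspondence is a diffeomorphism between $\{0<w<1\}$ and $\mathcal O=\{v>0,\ s>s_\xi\}\subset\mathbb R^3$. Write $Y_{\mathbf m}$ for the member with moments $\mathbf m$. Since $Y_{\mathbf m}\ge a$ and $m_1-a=\sqrt{vy/(2-y)}$,

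$$Y_{\mathbf m}\ge m_1-C\sqrt v,\qquad\text{hence}\qquad E|Y_{\mathbf m}-m_1|^3\le(s+2C^3)\,v^{3/2},\tag{12}$$

with $C$ depending only on $\xi$.

*Local convexity.* Let $f(x)=(x-K)_+^3$ and $U(\mathbf m)=Ef(Y_{\mathbf m})$, a $C^2$ function on $\mathcal O$. We show that $\nabla^2U\ge0$. By an affine change of $x$, it suffices to consider a point with $a=0$ and $b=1$.

Choose the cubic $P$ for which $\mathbf m\mapsto EP(Y_{\mathbf m})$ is the tangent plane of $U$ at that point, and put $R=f-P$. Then

$$\Phi(a,b,w)=(1-w)R(a)+wER(a+bG)$$

vanishes there together with its gradient. So it suffices to show that the Hessian of $\Phi$ is positive semidefinite.

The equations $\Phi=\Phi_w=\Phi_b=0$ give $R(0)=ER(G)=E[GR'(G)]=0$. By (11), $ER'(G)=0$, and then $\Phi_a=0$ gives $R'(0)=0$. All second derivatives involving $w$ therefore vanish, and the Hessian form is

$$(1-w)R''(0)\,\dot a^2+wE\big[R''(G)(\dot a+\dot bG)^2\big].\tag{13}$$

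Applying (11) to $R'$ and to $xR'$ shows that $R''$ is orthogonal to all affine functions under the positive weight $1+\xi G$. So $R''$ either vanishes on the support of $G$ or changes sign there at least twice. In the first case (13) is zero.

In the second case, since $R''$ is convex, there are $0<x_1<x_2$ inside the support with $R''\le0$ between them and $R''\ge0$ outside. In particular $R''(0)\ge0$. The function $(\dot a+\dot bx)^2/(1+\xi x)$ is convex on the support. After subtracting its affine interpolant at $x_1$ and $x_2$, it has the same sign pattern as $R''$. By the orthogonality, the expectation in (13) is nonnegative.

*The inequality.* Suppose first that $s_t>s_\xi$ for all $t<T$, and let $\mathbf M_t=(M_{1,t},M_{2,t},M_{3,t})$. By Itô's formula, $U(\mathbf M_t)$ is a local submartingale on $[0,T)$.

By (12), it lies between 0 and a constant times $1+E(|X|^3\mid\mathcal F_t)$, so it is of class (D). As $t\uparrow T$, the second and third conditional central moments tend to zero and $M_{1,t}\to X$. So (12) also gives $U(\mathbf M_t)\to f(X)$. Therefore $U(\mathbf M_0)\le Ef(X)$.

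If only $s_t\ge s_\xi$, apply this with $\xi'<\xi$ and let $\xi'\uparrow\xi$. The matching parameters converge, by continuity and strict monotonicity of the skewness in $w$. The matching laws then converge weakly, and Fatou's lemma gives (4).

*Attainment.* Given $(a_0,b_0,w_0)$ and a Brownian motion $W$ on $[0,\infty)$, define

$$L_t=\sup_{u\le t}\,(\log w_0+W_u-u/2)_+,\qquad w_t=w_0e^{W_t-t/2-L_t},\qquad da=b\,dL,\qquad db=\xi b\,dL.$$

Then $0<w_t\le1$ and $dw=w\,dW-dL$, and $L$ grows only when $w=1$. For smooth compactly supported $f$, let

$$N_t[f]=(1-w_t)f(a_t)+w_tEf(a_t+b_tG),$$

where the expectation is over $G$ only. The $dL$ terms in $dN_t[f]$ cancel by (11), so $N_t[f]$ is a bounded martingale.

Almost surely $L_\infty<\infty$ and $w_t\to0$, so $N_t[f]\to f(a_\infty)$. Hence $X=a_\infty$ has conditional law $N_t\in\mathcal Y_\xi$ at every time. This law has positive variance and skewness at least $s_\xi$, and all martingales of the Brownian filtration are continuous. The time change $t\mapsto t/(T-t)$ completes the construction. □

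**Proof of Corollary 2.** (a) Suppose $s_t\le-2$ for all $t<T$ almost surely. Theorem 2 applied to $-F_T$, with $\xi=0$ and $K=0$, gives $0\ge EY_+^3$. This is false, because $Y$ has an exponential tail. For $u<2$, choose $\xi<0$ with $s_\xi\ge u$. The extremal $X$ of Theorem 2 is then bounded, and we take $F_T$ to be a large constant minus $X$.

(b) For $k>3$ and any random variable $Z$, the moment $EZ_+^k$ is a positive constant times $\int_0^\infty K^{k-4}E(Z-K)_+^3\,dK$. So (4) gives $E(-\log F_T)_+^k\ge EY_+^k$, which is infinite for $k=1/\xi$. For sharpness take $F_T=e^{-X}$ with $X$ extremal. Then $F_T$ is bounded, and $\log F_T$ has finite absolute moments of all positive orders below $1/\xi$. □
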